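\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GN}{\mathbb{G}_N}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sech}{\operatorname{sech}}
\allowdisplaybreaks

\begin{document}

\title{Callback data correct inequality measures for both nonignorable nonresponse and measurement error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Household surveys distort inequality in two ways: participation depends on income, and participants report their income with error. Callback data are known to remove the first distortion when the second is absent. This paper shows that they can remove both. We consider the logistic callback model in log income together with an independent multiplicative reporting error, and leave the distributions of income and of the error unspecified. Each respondent gives one report, and no validation sample or other variable is available. Under mild conditions, three contact attempts identify both distributions up to scale, and hence the Lorenz curve of true income; two attempts do not. We construct explicit estimators of the Theil, Atkinson, generalized entropy and Gini indices and give conditions for root-$N$ asymptotic normality. For the Theil index we determine exactly when this rate is lost. If $\beta$ is the slope of the response model and the Mellin transform of reported income decays like $e^{-\lambda|\omega|}$, the rate is $N^{-1/2}$ for $\lambda<2\pi/|\beta|$, and the minimax rate is $N^{-\pi/(|\beta|\lambda)}$ for $\lambda>2\pi/|\beta|$. A single estimator with no smoothing parameter attains both rates.
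\end{abstract}

\section{Introduction}

Measured inequality is only as reliable as the survey on which it rests. Let $Y>0$ be the true income of a household, with distribution function $F$, and let $\theta(F)$ be a scale-invariant inequality measure such as the Gini or Theil index. Two defects of surveys bias the usual estimators of $\theta(F)$. Richer households are less likely to take part \citep{Korinek2006}, and those who take part misreport their income \citep{Bound2001,Meyer2015}. Even a reporting error that is independent of income inflates measured inequality \citep{Chesher2002}.

Callback data offer a remedy for the first defect. Let $D=j$ if the household responds at the $j$th of $m$ contact attempts, and $D=m+1$ if it never responds. In the model of \citet{Alho1990}, with income entering through its logarithm,
\begin{equation}\label{Alho}
\pi_j(y)=\Pr(D=j\mid Y=y,\,D\ge j)=\frac{\exp(\alpha_j+\beta\log y)}{1+\exp(\alpha_j+\beta\log y)},\qquad j=1,\ldots,m .
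\end{equation}
We take $\beta<0$, so that response declines with income. Likelihood and calibration methods for Alho's model were developed by \citet{Qin2014}, \citet{Kim2014} and \citet{Guan2018}. \citet{Miao2025} proved identification with an arbitrary function in place of $\beta\log y$; see also \citet{Li2025}. The starting point of this paper is the work of \citet{Wang2026a}, who obtained root-$N$ inference for inequality measures with $F$ unspecified, and who selected the specification \eqref{Alho} for the Consumer Expenditure Survey. A two-sample version appears in \citet{Wang2026b}.

All these methods take the respondents' reports to be exact. We suppose instead that a respondent reports
\begin{equation}\label{error}
X=YV,\qquad V>0 \text{ independent of } (Y,D),
\end{equation}
where the distribution $G$ of $V$ is unknown. No centering or symmetry is imposed, so systematic underreporting is allowed. Response is now driven by a variable that is observed for nobody. Moreover, even the correct response weights would recover only the distribution of $X$.

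An unknown error distribution is usually learned from a sample of errors \citep{Johannes2009} or from repeated measurements \citep{Kotlarski1967,LiVuong1998}. Results without such data use a symmetric error and an indecomposable signal \citep{Delaigle2016}, a multivariate signal with independent noise components \citep{Gassiat2022}, an outcome with an independent additive disturbance \citep{Schennach2013}, or normality in a logistic regression \citep{Kuchenhoff1995}. None of these results applies to \eqref{Alho}--\eqref{error}, where the only additional variable is categorical and $X$ is missing for a selected part of the population. We know of no earlier result that identifies $\theta(F)$ from such data.

Our observation is that nonignorability supplies the missing information. Because response depends on true income, the number of calls is a coarse second measurement of it. Under \eqref{Alho}, this information takes the form of a difference equation for the Mellin transform of $V$, which can be solved explicitly. The contributions are as follows.
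\begin{itemize}
\item[(a)] Three calls identify $\beta$, and identify $F$ and $G$ up to scale (Theorem~\ref{T1}). Two calls do not suffice, and our condition on the zeros of the Mellin transform of $V$ cannot be dropped (Proposition~\ref{P1}).
\item[(b)] We give explicit estimators of the Theil index, the mean logarithmic deviation, and the generalized entropy and Atkinson indices. They involve no smoothing parameter and are consistent with no smoothness assumption on $F$ or $G$. Under an integrability condition they are root-$N$ asymptotically normal (Theorem~\ref{T2}).
\item[(c)] We give an estimator of the Gini index that is consistent under the same conditions. It is root-$N$ asymptotically normal when the Mellin transforms decay at suitable exponential rates (Theorem~\ref{T3}).
\item[(d)] We locate the threshold at which root-$N$ estimation of the Theil index becomes impossible, and find the minimax rate beyond it. The estimator in (b) attains this rate with no logarithmic loss (Theorem~\ref{T4}).
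\end{itemize}

Section~\ref{S2} treats identification. Section~\ref{S3} presents the estimators, their asymptotic properties and confidence intervals. Section~\ref{S4} establishes the minimax rate, and Section~\ref{S5} discusses scope and limitations. The regularity conditions and all proofs are in the Appendix.

\section{Semiparametric identification of the income distribution}\label{S2}

\subsection{The callback model in terms of Mellin transforms}

Write $b=-\beta>0$, $a_j=e^{\alpha_j}$, $c_j=a_j/a_{j+1}$, $S_j=\Pr(D>j)$ and $\rho_j(y)=\Pr(D=j\mid Y=y)$. For complex $s$ at which the expectations converge absolutely, define
\[
M(s)=\E Y^s,\qquad K(s)=\E V^s,\qquad M_j(s)=\E\{Y^sI(D=j)\}.
\]
The observed data determine the $S_j$ and the functions
\[
A_j(s)=\E\{X^sI(D=j)\}=M_j(s)K(s).
\]
Replacing $(Y,V)$ by $(kY,V/k)$ multiplies each $a_j$ by $k^b$. It changes neither the data nor $\theta(F)$. Unless stated otherwise, we fix the unit of $Y$ by setting $a_1=1$.

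Since $\pi_j(y)=a_j/(a_j+y^b)$, we have
\[
y^b\rho_j(y)=a_j\Pr(D>j\mid Y=y),\qquad \rho_j(y)=(c_j+a_jy^{-b})\rho_{j+1}(y).
\]
Relations of this kind underlie the calibration equations of \citet{Kim2014} and the identification argument of \citet{Miao2025}. Taking Mellin transforms gives
\begin{equation}\label{rec}
M_j(b)=a_jS_j,\qquad M_j(s+b)-c_jM_{j+1}(s+b)=a_jM_{j+1}(s).
\end{equation}
For a trial value $t>0$ of $b$, define the observable quantities
\[
c_j(t)=\frac{A_j(t)S_{j+1}}{A_{j+1}(t)S_j},\qquad B_j(s;t)=A_j(s+t)-c_j(t)A_{j+1}(s+t).
\]
By \eqref{rec}, $c_j(b)=c_j$ and
\begin{equation}\label{diff}
B_j(s;b)=a_jM_{j+1}(s)K(s+b),\qquad\text{so that}\qquad
\frac{B_j(s;b)}{A_{j+1}(s)}=a_j\frac{K(s+b)}{K(s)} .
\end{equation}
The income distribution has cancelled from this ratio, in the spirit of Kotlarski's identity. Comparing $j=1$ with $j=2$ removes the error distribution as well. That is, the function
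\begin{equation}\label{Psi}
\Psi(s;t)=B_1(s;t)A_3(s)-c_1(t)B_2(s;t)A_2(s)
\end{equation}
vanishes for all $s$ when $t=b$. It remains to show that \eqref{Psi} determines $b$ and that \eqref{diff} determines $K$.

\subsection{Identification results}

We say that $F$ has a \emph{lower tail of lognormal type} if $s^{-2}\log\E Y^{-s}$ tends to a limit in $(0,\infty)$ as $s\to\infty$. This is a narrow class. It contains no distribution with an infinite negative moment, such as the gamma, Weibull, Dagum, Singh--Maddala and generalized beta distributions. It also contains no distribution bounded away from zero, such as the Pareto.

\begin{lemma}\label{L1}
Suppose that $F$ is nondegenerate and that its lower tail is not of lognormal type. Let $t,\epsilon>0$ satisfy $A_1(t+\epsilon)<\infty$. If $t\ne b$, then $\Psi(\cdot\,;t)$ is not identically zero on $(0,\epsilon)$. If $t=b$, then $\partial_t\Psi(\cdot\,;b)$ is not identically zero on $(0,\epsilon)$.
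\end{lemma}

Equation \eqref{diff} by itself determines $K$ only up to a factor of period $b$. The next lemma removes this factor when $K$ has no zeros. The formula is of a kind familiar from the theory of difference equations \citep{Norlund1924}; we need it under a one-sided bound. Put
\[
\kappa_b(\omega)=\frac{\pi}{2b^2}\sech^2(\pi\omega/b).
\]

\begin{lemma}\label{L2}
Let $\Lambda$ be analytic on an open vertical strip, with $\re\Lambda$ bounded above. If the strip contains $z-b/2$ and $z+b/2$, then
\[
\Lambda'(z)=\int_{-\infty}^\infty\{\Lambda(z+b/2+it)-\Lambda(z-b/2+it)\}\,\kappa_b(t)\,dt .
\]
\end{lemma}

Let $\mathcal M$ be the class of models \eqref{Alho}--\eqref{error} in which $F$ is nondegenerate with a finite mean and, for some $b'>b$, the function $K$ is finite and has no zeros on $0<\re s<b'$. Given the moment, the zero condition holds whenever $\log V$ is infinitely divisible. This includes normal, Laplace, logistic and gamma errors, and the error-free case $V=1$.

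\begin{theorem}\label{T1}
\textup{(a)} Suppose that the true model belongs to $\mathcal M$ and that the lower tail of $F$ is not of lognormal type. Then any model in $\mathcal M$ that gives the same distribution to the data from the first three calls has the same $(\beta,\alpha_2,\alpha_3,F,G)$. In particular, the Lorenz curve of true income and every scale-invariant $\theta(F)$ are identified.

\textup{(b)} Consider the subclass of $\mathcal M$ in which $Y$ is unbounded above and $V$ is either bounded or satisfies $\Pr(V>2x)=o\{\Pr(V>x)\}$ as $x\to\infty$. Within this subclass, the first two calls identify $(\beta,\alpha_2,F,G)$, whatever the lower tail of $F$.
\end{theorem}

Part (b) covers lognormal income with lognormal error, but it identifies $b$ from the extreme reports. Part (a) is the basis of our estimators. It uses \eqref{Alho} only for $j\le3$, so later calls may follow any mechanism. The next result shows that the third call and the zero condition are both needed in part (a).

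\begin{proposition}\label{P1}
\textup{(a)} For $m=2$ there are two observationally equivalent models in $\mathcal M$, neither with a lower tail of lognormal type, whose income distributions have Pareto exponents $3$ and $4$.

\textup{(b)} If $K$ is allowed to have zeros, then Theorem~\ref{T1}\textup{(a)} fails however many calls are used, even when $\beta$ and the $\alpha_j$ are known.
\end{proposition}

\section{Semiparametric estimation and inference of inequality measures}\label{S3}

\subsection{Explicit formulas}

Write $B(s)=B_1(s;b)$, and let $A(s)=\E X^s=M(s)K(s)$ be the transform of reported income in the whole population. For $0\le x\le1$ and real $\omega$, define
\[
L(x,\omega)=\log\left|\frac{B(x-b/2+i\omega)}{A_2(x-b/2+i\omega)}\right|,\qquad
p(x,\omega)=\frac{\partial}{\partial x}\log|K(x+i\omega)| .
\]
With $\Phi(x)=3x^2-2x^3$, define the linear operator $\mathcal T$ by
\begin{align*}
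(\mathcal Tp)(\omega)=\int_0^1\Big[&\{1-2\Phi(x)\}p(x,0)+2\{\Phi(x)-I(x>1/2)\}p(x,\omega)\\
&+2\Phi''(x)\int_0^\omega(\omega-t)p(x,t)\,dt\Big]dx .
\end{align*}

\begin{proposition}\label{P2}
Under Conditions C2 and C3 in the Appendix, for $0\le x\le1$, $\omega\ge0$, and $0\le\re s\le1$ with $B(s)\ne0$,
\begin{align}
A(s)&=A_1(s)+A_1(s+b)A_2(s)/B(s),\label{fA}\\
p(x,\omega)&=\int_{-\infty}^\infty\kappa_b(t-\omega)L(x,t)\,dt,\label{fp}\\
\log\{|K(1/2+i\omega)|^2/K(1)\}&=(\mathcal Tp)(\omega).\label{fT}
\end{align}
\end{proposition}

Formula \eqref{fA} corrects for nonresponse, and \eqref{fp}--\eqref{fT} correct for measurement error. The latter two involve only moduli, so no complex logarithm has to be tracked through noisy data. The kernel $\kappa_b$ decays like $e^{-2\pi|t|/b}$, and this decay offsets the ill-posedness of deconvolution.

\subsection{Estimation of inequality measures}

We observe a random sample of $N$ households, with $X_l$ available when $D_l\le m$. For $j\le3$ let
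\[
\hat A_j(s)=\frac1N\sum_{l=1}^NX_l^sI(D_l=j),\qquad \hat S_j=\frac1N\sum_{l=1}^NI(D_l>j),
\]
and define $\hat c_j(t)$, $\hat B_j(s;t)$ and $\hat\Psi(s;t)$ by substitution. Given a compact interval $\mathcal B\subset(0,\infty)$, let
\[
\hat b=\arg\min_{t\in\mathcal B}\int_0^1\hat\Psi(s;t)^2\,ds .
\]
This one-dimensional search is the only optimization required. Put $\hat B(s)=\hat B_1(s;\hat b)$, define $\hat A$ by substitution in \eqref{fA}, and set
\[
\hat L(x,\omega)=\log\frac{|\hat B(x-\hat b/2+i\omega)|\vee N^{-1/2}}{|\hat A_2(x-\hat b/2+i\omega)|\vee N^{-1/2}},\qquad
\hat p(x,\omega)=\int_{-\infty}^\infty\kappa_{\hat b}(t-\omega)\hat L(x,t)\,dt .
\]
Any estimator that is undefined because a denominator vanishes is set to zero.

\subsubsection{The Theil index and related measures}

For a nonzero finite signed measure $\mu$ on $[0,1]$ with total mass zero, let
\[
\theta_\mu(F)=\int_0^1\frac{M'(x)}{M(x)}\,\mu(dx).
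\]
The Theil index corresponds to $\mu=\delta_1-\mathrm{Leb}$, and the mean logarithmic deviation to $\mu=\mathrm{Leb}-\delta_0$. For $0<\zeta<1$, the choice $\mu(dx)=\{I(x\le\zeta)-\zeta\}dx$ gives $\theta_\mu=\log M(\zeta)-\zeta\log M(1)$. The generalized entropy index is then $(e^{\theta_\mu}-1)/\{\zeta(\zeta-1)\}$, and the Atkinson index is $1-e^{\theta_\mu/\zeta}$. Since $M=A/K$, we estimate $\theta_\mu(F)$ by
\[
\hat\theta_\mu=\int_0^1\left\{\frac{\hat A'(x)}{\hat A(x)}-\hat p(x,0)\right\}\mu(dx).
\]
The first term estimates the inequality of reported income. The second estimates the part of it that is due to misreporting.

\subsubsection{Gini index}

The Gini index equals $1-\int_0^\infty\{1-F(y)\}^2dy/M(1)$, and $\int_0^\infty y^{s-1}\{1-F(y)\}dy=M(s)/s$. Parseval's identity therefore gives
\[
\theta_{\rm Gini}(F)=1-\frac1\pi\int_0^\infty\frac{g(\omega)}{1/4+\omega^2}\,d\omega,\qquad g(\omega)=\frac{|M(1/2+i\omega)|^2}{M(1)} .
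\]
In view of \eqref{fT}, we choose a cutoff $\Omega_N$ and set
\[
\hat\theta_{\rm Gini}=1-\frac1\pi\int_0^{\Omega_N}\frac{\hat g(\omega)\wedge1}{1/4+\omega^2}\,d\omega,\qquad
\hat g(\omega)=\frac{|\hat A(1/2+i\omega)|^2}{|\hat A(1)|}\,e^{-(\mathcal T\hat p)(\omega)} .
\]

\subsection{Asymptotic properties}

The accuracy of $\hat\theta_\mu$ is governed by
\[
\Delta(x,\omega)=\min\{|A_2(x-b/2+i\omega)|,\ |B(x-b/2+i\omega)|\}
\]
through the quantity
\[
r_N=\int_0^1\!\int_{-\infty}^\infty e^{-2\pi|\omega|/b}\log\left\{1+\frac{1}{N^{1/2}\Delta(x,\omega)}\right\}d\omega\,|\mu|(dx).
\]

\begin{theorem}\label{T2}
Suppose that Conditions C1--C3 hold. Then $\hat b$ is root-$N$ asymptotically normal, and the following statements hold.

\textup{(a)} $r_N\to0$ and $\hat\theta_\mu-\theta_\mu(F)=O_p(r_N)$.

\textup{(b)} If $\iint e^{-2\pi|\omega|/b}\Delta(x,\omega)^{-1}d\omega\,|\mu|(dx)<\infty$, then
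\[
N^{1/2}\{\hat\theta_\mu-\theta_\mu(F)\}\overset{d}{\to}\mathcal N(0,\E\phi_\mu^2),
\]
where the influence function $\phi_\mu$ is given in \eqref{IF}.
\end{theorem}

Part (a) allows the transforms $A_j$ to have zeros and requires no lower bound on their decay. Part (b) applies if $\Delta(x,\omega)\ge ce^{-\lambda|\omega|}$ with $\lambda<2\pi/b$, which includes any polynomial lower bound. For example, let income among second-call respondents be generalized beta of the second kind with power parameter $a$, let $\log V$ be Laplace, and assume the moments in C2. The condition then holds whenever $a>b/2$. If only a Gaussian bound $\Delta\ge ce^{-\sigma^2\omega^2/2}$ is available, splitting the integral at $|\omega|=\sigma^{-1}(\log N)^{1/2}$ gives
\[
r_N=O\big[(\log N)^{1/2}\exp\{-2\pi(\log N)^{1/2}/(b\sigma)\}\big],
\]
which is still smaller than every negative power of $\log N$.

\begin{theorem}\label{T3}
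Suppose that Conditions C1--C3 hold. Then $\hat\theta_{\rm Gini}$ is consistent for every sequence $\Omega_N\to\infty$. Suppose also that Condition C4 holds and that $\Omega_N=k\log N$ with
\[
\frac1{4\lambda_Y}<k<\frac1{2(\lambda_Y+\lambda_V)} .
\]
Then $\hat\theta_{\rm Gini}$ is asymptotically linear with a square-integrable influence function $\phi_G$, and
\[
N^{1/2}\{\hat\theta_{\rm Gini}-\theta_{\rm Gini}(F)\}\overset{d}{\to}\mathcal N(0,\E\phi_G^2).
\]
\end{theorem}

In the preceding example C4 holds with $\lambda_Y=\pi/a$ and $\lambda_V=0$.

\subsection{Confidence intervals}

Intervals can be formed without estimating the influence functions, by the method of \citet{Ibragimov2010}. Split the sample at random into a fixed number $q\ge2$ of equal groups and compute the estimator in each. Let $\bar\theta$ and $\bar\sigma$ be the mean and standard deviation of the $q$ estimates. These estimates are independent and asymptotically normal with a common variance under Theorem~\ref{T2}(b) or the second part of Theorem~\ref{T3}. If that variance is positive, then $\bar\theta\pm t_{q-1,1-\alpha/2}\,\bar\sigma/q^{1/2}$ has limiting coverage $1-\alpha$.

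\section{Minimax rate of convergence}\label{S4}

We now show that the threshold $2\pi/b$ belongs to the problem and not to the estimator. Fix $m\ge3$, the interval $\mathcal B$, a point $b$ in its interior, and the constant $\epsilon$ of Condition C2. Let $\mathcal P(\lambda,C_0)$ consist of the models with slope $-b$ that satisfy the following requirements:
\begin{itemize}
\item C1 holds with $c_0=1/C_0$, the expectation in C2 is at most $C_0$, and C3 holds;
\item each of $\Pr(D=1)$, $\Pr(D=2)$, $\Pr(D=3)$ and $S_3$ is at least $1/C_0$;
\item $\min\{|A_2(s)|,|B(s)|\}\ge e^{-\lambda|\im s|}/C_0$ for $-b/2\le\re s\le1$.
\end{itemize}

\begin{theorem}\label{T4}
Let $\lambda>2\pi/b$ and $\varepsilon_N=N^{-\pi/(b\lambda)}$.

\textup{(a)} For every $C_0$,
\[
\lim_{T\to\infty}\limsup_{N\to\infty}\sup_{\mathcal P(\lambda,C_0)}\Pr\{|\hat\theta_\mu-\theta_\mu(F)|>T\varepsilon_N\}=0 .
\]

\textup{(b)} Suppose that $\int e^{2\pi ix/b}\mu(dx)\ne0$. For all sufficiently large $C_0$ there is $c>0$ such that
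\[
\liminf_{N\to\infty}\ \inf_{\tilde\theta}\sup_{\mathcal P(\lambda,C_0)}\Pr\{|\tilde\theta-\theta_\mu(F)|\ge c\,\varepsilon_N\}\ge1/4 .
\]
The infimum is over all estimators that use the $m$ calls. The bound remains true when $\beta$ and the $\alpha_j$ are known.
\end{theorem}

The condition in (b) holds at every $b$ for the Theil index and the mean logarithmic deviation, because $|\int_0^1e^{2\pi ix/b}dx|<1$. For these indices the rate is therefore $N^{-1/2}$ when $\lambda<2\pi/b$ and exactly $N^{-\pi/(b\lambda)}$ when $\lambda>2\pi/b$. The estimator $\hat\theta_\mu$ attains both rates without knowing $b$ or $\lambda$.

\section{Concluding remarks}\label{S5}

Nonresponse and misreporting are usually treated as separate problems, each requiring its own auxiliary data. Under the logistic callback model, the record of three contact attempts suffices for both. The results also have a second reading. If $Y$ is permanent income and $V$ is a transitory shock that does not affect response, then a single cross-section separates permanent from transitory inequality.

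The results rest on the form of \eqref{Alho} and on the independence in \eqref{error}. If $X=Y^\gamma V$ with an unknown $\gamma>0$, they identify the distribution of $Y^\gamma$, and outside information is needed for $\gamma$. At $\beta=0$ the calls say nothing about $Y$, so large samples will be needed when $|\beta|$ is small. We have not studied finite-sample performance. The semiparametric efficiency bound, the minimax rate for the Gini index, and the extension to an unspecified response function remain open.

\appendix
\section{Regularity conditions}

Here $\|\cdot\|$ is the norm of $L^2[0,1]$, and $\mathcal B=[b_0,b_1]$.
\begin{itemize}
\item[C1.] The true $b$ is interior to $\mathcal B$, and $\|\Psi(\cdot\,;t)\|\ge c_0|t-b|$ for all $t\in\mathcal B$ and some $c_0>0$.
\item[C2.] $\E\{(X^{-b-2\epsilon}+X^{2+2b_1+2\epsilon})I(D\le3)\}<\infty$ for some $\epsilon>0$.
\item[C3.] $K$ has no zeros on $-b/2-\epsilon<\re s<1+b/2+\epsilon$.
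\item[C4.] $M_2$ and $K$ have no zeros on $-b\le\re s\le1+b$. Uniformly in $x\in[-b,1+b]$, as $|\omega|\to\infty$,
\[
|\omega|^{-1}\log|M_2(x+i\omega)|\to-\lambda_Y,\qquad |\omega|^{-1}\log|K(x+i\omega)|\to-\lambda_V,
\]
where $\lambda_Y>\lambda_V\ge0$ and $\lambda_Y+\lambda_V<2\pi/b$.
\end{itemize}
Under C2, the function $\|\Psi(\cdot\,;t)\|/|t-b|$ extends continuously to $\mathcal B$. By Lemma~\ref{L1}, the inequality in C1 therefore holds for every nondegenerate $F$ whose lower tail is not of lognormal type. It also forces $F$ to be nondegenerate, since $\Psi\equiv0$ otherwise. Condition C4 is used only for the Gini index and asks that log income be smoother than the log error.

\section{Proofs}

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Proof of Lemma~\ref{L1}}

Let $u_j=M_j/M_{j+1}$ and $u=u_2$. By \eqref{rec},
\[
u_j(s)=c_j+a_jM_{j+1}(s-b)/M_{j+1}(s).
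\]
Since $Y$ is nondegenerate, $(\log M_{j+1})''>0$. Hence $u_j>c_j$ and $u_j'<0$. It follows that $c_j(t)=u_j(t)S_{j+1}/S_j$ has a negative derivative, and that $u(s)>c_2(t)$ for $s\le t$. Put
\[
Q(s;t)=c_1(t)\big[u(s)+\{u(s)-c_2(t)\}u(s-t)\big].
\]
Then \eqref{rec} gives $M_1/M_3=Q(\cdot\,;b)$, and so
\[
\Psi(s-t;t)=A_3(s)A_3(s-t)\{Q(s;b)-Q(s;t)\}.
\]
Suppose that the lemma is false. Then, for $t<s<t+\epsilon$,
\begin{equation}\label{bad}
Q(s;t)=Q(s;b)\ \text{ if }t\ne b,\qquad \partial_tQ(s;b)=0\ \text{ if }t=b .
\end{equation}
Let $s_0$ be the lower abscissa of convergence of $M_2$. We have $s_0\le-b$ because $y^{-b}\rho_2(y)$ is bounded. Since $\rho_3\le y^b\rho_2/a_2$, the transform $M_3$ converges for $s_0-b<s\le0$. Thus $u$ is analytic on $(s_0,t+\epsilon)$, and \eqref{bad} extends to $s_0+\max(b,t)<s<t+\epsilon$.

\emph{Case 1: $s_0>-\infty$.} The transform of a positive measure is singular at its real abscissa of convergence \citep[Chapter II, Theorem 5b]{Widder1941}. Hence $M_2$, and therefore $u$, has no analytic continuation through $s_0$. We show that \eqref{bad} provides one.

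If $t>b$, solve \eqref{bad} for $u(s-t)$ near $s=s_0+t$. Its coefficient $c_1(t)\{u(s)-c_2(t)\}$ is positive there, and all other terms are analytic. If $t<b$, solve in the same way for $u(s-b)$ near $s=s_0+b$. If $t=b$, then \eqref{bad} is a linear differential equation for $u(s-b)$. Its coefficients are analytic near $s=s_0+b$, and its leading coefficient $-c_1\{u(s)-c_2\}$ does not vanish. In each case $u$ continues through $s_0$, a contradiction.

For the remaining cases $s_0=-\infty$. Rearranging \eqref{bad} gives, for some constant $\gamma$,
\begin{equation}\label{bad2}
\frac{u(s)}{u(s-b)}+u(s)-\gamma=\{u(s)-c_2(t)\}R(s),
\end{equation}
where
\[
R(s)=\frac{c_1(t)}{c_1-c_1(t)}\left\{\frac{u(s-t)}{u(s-b)}-1\right\}\ \text{ if }t\ne b,\qquad
R(s)=\frac{c_1}{c_1'(b)}\,\frac{u'(s-b)}{u(s-b)}\ \text{ if }t=b .
\]
Since $u$ and $c_1(\cdot)$ have negative derivatives, $R>0$. Let $u_\infty=\lim_{s\to-\infty}u(s)$.

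\emph{Case 2: $u_\infty<\infty$.} Then $\liminf_{s\to-\infty}R(s)=0$, so \eqref{bad2} gives $\gamma=1+u_\infty$. The left side of \eqref{bad2} is consequently negative for every $s$. The right side is positive for $s\le t$, a contradiction.

\emph{Case 3: $u_\infty=\infty$.} Dividing \eqref{bad2} by $u(s)$ shows that $R(s)\to1$ as $s\to-\infty$. Thus $u(s-t)/u(s-b)\to c_1/c_1(t)$ if $t\ne b$, and $u'/u\to c_1'(b)/c_1$ if $t=b$. As $u$ is monotone, in both cases $\log u(s)\sim k|s|$ for some $k\in(0,\infty)$. Therefore
\[
\log M_3(s-b)-\log M_3(s)\sim k|s| ,
\]
and summation gives $\log M_3(s)\sim ks^2/(2b)$. Since $\rho_3(y)\asymp y^{2b}$ on $(0,1]$, also $\log M(s)\sim ks^2/(2b)$ as $s\to-\infty$. The lower tail of $F$ is then of lognormal type, contrary to the hypothesis. \qed

\subsection{Proof of Lemma~\ref{L2}}

We may take the strip to have finite width $d>b$. Map it conformally onto the unit disc. On any closed substrip, the image $w$ of $s$ satisfies $1-|w|\ge ce^{-\pi|\im s|/d}$. The Borel--Carath\'eodory inequality then gives $|\Lambda(s)|\le Ce^{\pi|\im s|/d}$ there.

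Integrate $\Lambda(s)(\pi/b)^2\sin^{-2}\{\pi(s-z)/b\}$ around the rectangle $|\re(s-z)|\le b/2$, $|\im(s-z)|\le T$. The only pole is at $z$, with residue $\Lambda'(z)$. The horizontal sides contribute $O(e^{\pi T/d-2\pi T/b})$, which tends to zero. On the vertical sides $s=z\pm b/2+it$, the squared sine equals $\cosh^2(\pi t/b)$. Letting $T\to\infty$ proves the formula. \qed

\subsection{Proof of Theorem~\ref{T1}}

(a) Mark the second model with tildes. Since $\tilde\rho_j(y)\le C\min(1,y^{-\tilde b})$ and $\tilde F$ has a finite mean, the common transforms $A_j$ are finite on $[0,\tilde b+\epsilon]$ for some $\epsilon>0$. Applying \eqref{diff} to the second model gives $\Psi(\cdot\,;\tilde b)=0$ on $(0,\epsilon)$. Lemma~\ref{L1} yields $\tilde b=b$. Then $\tilde c_j=c_j(b)=c_j$, so the $a_j$ agree.

After decreasing $\epsilon$, the functions $K$ and $\tilde K$ are bounded and free of zeros on $0<\re s<b+\epsilon$. By \eqref{diff} with $j=1$,
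\[
K(s+b)/K(s)=\tilde K(s+b)/\tilde K(s),\qquad 0<\re s<\epsilon .
\]
This holds first away from the isolated zeros of $A_2$, and then everywhere by continuity. Apply Lemma~\ref{L2} to $\log K$ and $\log\tilde K$ at real $z\in(b/2,b/2+\epsilon)$, and take real parts. We obtain $K'/K=\tilde K'/\tilde K$ on this interval. By analyticity and $K(0+)=\tilde K(0+)=1$, we have $K=\tilde K$. A Mellin transform on an interval determines the measure, so $G=\tilde G$. Finally $M_1=A_1/K=\tilde M_1$, so $\rho_1\,dF=\rho_1\,d\tilde F$ and $F=\tilde F$.

(b) For every $y>0$, using $a_1y^{-b}\rho_2\le\rho_1\le1$,
\begin{align*}
0\le\Pr(X>x,D=1)-c_1\Pr(X>x,D=2)&=a_1\E\{Y^{-b}I(X>x,D=2)\}\\
&\le a_1y^{-b}\Pr(X>x,D=2)+\Pr(V>x/y).
\end{align*}
Also $\Pr(X>x,D=2)$ is positive and at least $\Pr(Y>2y,D=2)\Pr\{V>x/(2y)\}$. Divide by it, let $x\to\infty$, and then let $y\to\infty$. This gives
\[
c_1=\lim_{x\to\infty}\Pr(X>x,D=1)/\Pr(X>x,D=2),
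\]
so $c_1$ is identified. Since $c_1(\cdot)$ is strictly decreasing, $b$ is the unique root of $c_1(t)=c_1$. The second paragraph of part (a) uses only two calls and completes the proof. \qed

\subsection{Proof of Proposition~\ref{P1}}

It is convenient to specify a model through $W(s)=\E(Y^s\mid D=m)$. The functions $\rho_j/\rho_m$ and $1/\rho_m$ are nonnegative linear combinations of the powers $y^{-kb}$, $-1\le k\le m-1$. Hence, given $b$ and the $a_j$, every conditional law with $W$ finite on $[-(m-1)b,b]$ arises from exactly one $F$. The transforms $M_j(s)$ and $M(s)$ are the corresponding combinations of the $W(s-kb)$, multiplied by $\Pr(D=m)$. This probability depends on $W$ only through the values $W(-kb)$.

(a) Here we normalize $a_2=1$. The functions
\[
W_1(s)=\frac{\Gamma(4-s)\Gamma(3+s)}{\Gamma(4)\Gamma(3)},\qquad W_2(s)=\frac{\Gamma(3-s/2)\Gamma(2+s/2)}{\Gamma(3)\Gamma(2)}
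\]
are Mellin transforms of powers of beta prime variables, and they have no zeros. Consider the two models
\[
(b,a_1,W,K)=(1,1,W_1,W_2),\qquad (b,a_1,W,K)=(2,3/4,W_2,W_1).
\]
In both, \eqref{rec} gives
\[
\frac{A_1(s)}{A_2(s)}=a_1\left\{1+\frac{W(s-b)}{W(s)}\right\}=\frac6{2+s},\qquad \frac{S_2}{\Pr(D=2)}=W(b)=1 .
\]
Thus $\Pr(D=2)=1/5$ and $A_2=W_1W_2/5$ in both, and the observed distributions coincide. The transform $M$ is finite exactly on $(-2,3)$ in the first model and on $(-2,4)$ in the second. Both models belong to $\mathcal M$.

(b) We use the device of \citet{Stieltjes1894}. The density proportional to $e^{-x^2/2}\{1+\cos(2\pi x/b)\}$ has moment generating function $e^{s^2/2}P(s)$, where
\[
P(s)=\frac{1+e^{-2\pi^2/b^2}\cos(2\pi s/b)}{1+e^{-2\pi^2/b^2}} .
\]
Let $W_*$ be the Mellin transform of any law that has finite moments on $[-mb,1+b]$ and some infinite negative moment. Compare
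\[
(W,K)=(W_*e^{s^2/2},\ e^{s^2/2}P)\qquad\text{with}\qquad (W,K)=(W_*e^{s^2/2}P,\ e^{s^2/2}),
\]
with the same $b$ and $a_j$. Since $P$ has period $b$ and $P(0)=1$, the two models have the same $A_1,\ldots,A_m$. Their transforms $M$ differ by the nonconstant periodic factor $P$, which is not a change of scale. \qed

\subsection{Proof of Proposition~\ref{P2}}

With $a_1=1$ we have $1/\rho_1(y)=1+y^b$, so $M(s)=M_1(s)+M_1(s+b)$. Multiplying by $K(s)$ and using \eqref{diff} gives \eqref{fA}. Formula \eqref{fp} is the real part of Lemma~\ref{L2} for $\Lambda=\log K$, combined with \eqref{diff}.

For \eqref{fT}, let $h(x,\omega)=\log|K(x+i\omega)|$. This function is harmonic and even in $\omega$, with $h(0,0)=0$ and $\partial_xh=p$. Put $H(\omega)=\int_0^1\Phi'(x)h(x,\omega)\,dx$. Integration by parts, with $\Phi'(0)=\Phi'(1)=0$, gives
\begin{align*}
h(1/2,\omega)-H(\omega)&=\int_0^1\{\Phi(x)-I(x>1/2)\}p(x,\omega)\,dx,\\
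2H(0)-h(1,0)&=\int_0^1\{1-2\Phi(x)\}p(x,0)\,dx,\\
H''(\omega)=-\int_0^1\Phi'(x)\,\partial_x^2h(x,\omega)\,dx&=\int_0^1\Phi''(x)p(x,\omega)\,dx .
\end{align*}
Since $H'(0)=0$, these identities combine to give $2h(1/2,\omega)-h(1,0)=(\mathcal Tp)(\omega)$. \qed

\subsection{Proof of Theorem~\ref{T2}}

Write $\GN\phi$ for the centered sum of $\phi$ over the sample, divided by $N^{1/2}$.

\emph{Step 1: the empirical transforms.} On $-b/2-\epsilon\le\re s\le1+b_1+\epsilon$, Condition C2 gives $|A_j(s)|\le C$ and $\E|\hat A_j(s)-A_j(s)|^2\le C/N$. Let $J=[-(b+\epsilon)/2,\,1+b_1+\epsilon/2]$ and
\[
Z_N(\omega)=1+N^{1/2}\max_{j\le3,\;k\le2}\ \sup_{\re s\in J,\;|\im s-\omega|\le1}|\hat A_j^{(k)}(s)-A_j^{(k)}(s)| .
\]
The derivatives of an analytic function on a compact set are bounded by its $L^2$ norm on a neighborhood. Hence
\begin{equation}\label{Z}
\sup_{N,\omega}\E Z_N(\omega)^2\le C,
\end{equation}
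and the derivatives of $A_j$ of each order are bounded on $\re s\in J$.

\emph{Step 2: the slope.} By C1, the definition of $\hat b$, and \eqref{Z},
\[
c_0|\hat b-b|\le\|\Psi(\cdot\,;\hat b)\|\le2\sup_{t\in\mathcal B}\|\hat\Psi(\cdot\,;t)-\Psi(\cdot\,;t)\|=O_p(N^{-1/2}).
\]
Condition C1 also gives $\|\partial_t\Psi(\cdot\,;b)\|\ge c_0$. Expanding the first-order condition for $\hat b$ yields
\[
\hat b-b=-\|\partial_t\Psi(\cdot\,;b)\|^{-2}\int_0^1\hat\Psi(s;b)\,\partial_t\Psi(s;b)\,ds+o_p(N^{-1/2}).
\]
Here $\hat\Psi(s;b)$ is a smooth function of sample means. Thus $N^{1/2}(\hat b-b)=\GN\phi_b+o_p(1)$ for a centered, square-integrable $\phi_b$.

Taylor expansion and \eqref{Z} now show that $\hat c_1(\hat b)$ is asymptotically linear. So is $\hat A'(x)/\hat A(x)$, uniformly in $x\in[0,1]$, because $A$ and $B$ are positive on that interval. Denote its influence function by $\phi_A(x)$.

Let $U_1(x,\omega)=B(x-b/2+i\omega)$ and $U_2(x,\omega)=A_2(x-b/2+i\omega)$, and let $\hat U_1,\hat U_2$ be their estimators in $\hat L$. In the same way, each $\hat U_k(x,\omega)$ is asymptotically linear, with an influence function $\phi_k(x,\omega)$ whose $L^2$ norm is bounded in $(x,\omega)$. Let $E_T$ be the event $|\hat b-b|+|\hat c_1(\hat b)-c_1|\le TN^{-1/2}$. For large $N$, on $E_T$,
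\begin{equation}\label{U}
N^{1/2}|\hat U_k-U_k|(x,\omega)\le C_TZ_N(\omega)\qquad\text{for all }(x,\omega).
\end{equation}

\emph{Step 3: the logarithm.} Put $\phi_L=\re(\phi_1/U_1-\phi_2/U_2)$.

\begin{lemma}\label{L3}
Let $w$ be a finite measure on $[0,1]\times\mathbb R$ such that $\Delta>0$ almost everywhere. Then
\[
\int|\hat L-L|\,dw=O_p\left\{\int\log(1+N^{-1/2}\Delta^{-1})\,dw\right\}.
\]
If $\int\Delta^{-1}dw<\infty$, then $\int|N^{1/2}(\hat L-L)-\GN\phi_L|\,dw=o_p(1)$.
\end{lemma}

\begin{proof}
For complex numbers $\hat v$ and $v\ne0$, put $\xi=N^{1/2}|\hat v-v|$ and $\nu=N^{1/2}|v|$. We claim that
\[
\big|\log(|\hat v|\vee N^{-1/2})-\log|v|\big|\le C(1+\xi)^{3/2}\log(1+1/\nu).
\]
If $\nu\le2$, the left side is at most $\log(2+\xi)+|\log\nu|$. If $\nu>2$ and $\xi\le\nu/2$, it is at most $2\xi/\nu$. If $\nu>2$ and $\xi>\nu/2$, it is at most $\log(3\xi)\le2\xi\log(3\xi)/\nu$. This proves the claim. By \eqref{U}, on $E_T$,
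\[
|\hat L-L|\le C_TZ_N^{3/2}\log(1+N^{-1/2}\Delta^{-1}).
\]
The first assertion follows from \eqref{Z}, Fubini's theorem and Markov's inequality.

For the second, consider $I(E_T)\,\Delta\,|N^{1/2}(\hat L-L)-\GN\phi_L|$. This variable is bounded in $L^{4/3}$, uniformly in $(N,x,\omega)$. At each point with $\Delta>0$ it tends to zero in probability by the delta method, and hence in mean. Dominated convergence with respect to $\Delta^{-1}dw$ completes the proof.
\end{proof}

\emph{Step 4: integrability.} Let $f$ be $A_2$ or $A_1-c_1A_2$. Uniformly in $x\in[0,1]$, the function $f$ is bounded on the strip $|\re s-x|\le b/2$, and $f(x)\ge c$. Subharmonicity of $\log|f|$ gives
\[
\log f(x)\le\frac1{2b}\int\sech(\pi\omega/b)\log|f(x-b/2+i\omega)f(x+b/2+i\omega)|\,d\omega .
\]
Since $U_2=A_2(x-b/2+i\omega)$ and $U_1=(A_1-c_1A_2)(x+b/2+i\omega)$, it follows that
\begin{equation}\label{logint}
\sup_{0\le x\le1}\int e^{-\pi|\omega|/b}\{\log(1+\Delta^{-1})+|L|\}(x,\omega)\,d\omega<\infty .
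\end{equation}
By dominated convergence, $r_N\to0$. Also $r_N\ge cN^{-1/2}$, because $\Delta$ is bounded.

\emph{Step 5: conclusion.} By \eqref{fp},
\begin{equation}\label{dec}
\hat\theta_\mu-\theta_\mu(F)=\int\Big(\frac{\hat A'}{\hat A}-\frac{A'}A\Big)d\mu-\iint\kappa_b(\hat L-L)\,d\omega\,d\mu-\iint(\kappa_{\hat b}-\kappa_b)\hat L\,d\omega\,d\mu .
\end{equation}
The first term is asymptotically linear by Step 2. The second is $O_p(r_N)$ by Lemma~\ref{L3}. For each $\lambda'<2\pi/b$ and all $t$ sufficiently near $b$,
\begin{equation}\label{ker}
|\partial_t^k\kappa_t(\omega)|\le Ce^{-\lambda'|\omega|},\qquad k=0,1,2 .
\end{equation}
Take $\lambda'=\pi/b$ and apply \eqref{logint} and Lemma~\ref{L3}. The last integral in \eqref{dec} then equals $(\hat b-b)\iint(\partial_b\kappa_b)L\,d\omega\,d\mu+o_p(N^{-1/2})$. This proves (a).

Under the hypothesis of (b), the second part of Lemma~\ref{L3} gives $N^{1/2}\{\hat\theta_\mu-\theta_\mu(F)\}=\GN\phi_\mu+o_p(1)$, where
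\begin{equation}\label{IF}
\begin{aligned}
\phi_\mu&=\int_0^1\{\phi_A(x)-\phi_p(x,0)\}\,\mu(dx),\\
\phi_p(x,\omega)&=\int\{\kappa_b(t-\omega)\phi_L(x,t)+\phi_b\,\partial_b\kappa_b(t-\omega)L(x,t)\}\,dt .
\end{aligned}
\end{equation}
The $L^2$ norm of $\phi_L$ is at most $C/\Delta$. Minkowski's inequality shows that $\phi_\mu$ is square integrable, and the central limit theorem applies. \qed

\subsection{Proof of Theorem~\ref{T3}}

We use $e^{-\lambda'|t-\omega|}\le e^{\lambda'|\omega|}e^{-\lambda'|t|}$ together with \eqref{ker}.

\emph{Consistency.} Take $\lambda'=\pi/b$. Lemma~\ref{L3} and \eqref{logint} give $\int_0^1|\hat p-p|(x,\omega)\,dx=o_p(1)$, locally uniformly in $\omega$. Hence $\hat g(\omega)\to g(\omega)$ in probability whenever $B(1/2+i\omega)\ne0$, which is so for almost every $\omega$. Since $g\le M(1/2)^2/M(1)<1$, bounded convergence gives consistency.

\emph{Asymptotic normality.} Put $\lambda=\lambda_Y+\lambda_V$. Below, $\delta$ denotes a positive constant that can be made arbitrarily small and may change from line to line. Take $\lambda'=\lambda+\delta<2\pi/b$. By C4 and \eqref{diff}, $\iint e^{-\lambda'|t|}\Delta^{-1}dx\,dt<\infty$. Lemma~\ref{L3} therefore gives
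\[
\sup_\omega e^{-\lambda'|\omega|}\int_0^1|N^{1/2}(\hat p-p)-\GN\phi_p|(x,\omega)\,dx=o_p(1).
\]
The same supremum with $|\GN\phi_p|$ as integrand is $O_p(1)$. The operator $\mathcal T$ preserves bounds of order $e^{\lambda'\omega}$. Hence, uniformly in $\omega\ge0$,
\begin{equation}\label{Gam}
N^{1/2}(\mathcal T\hat p-\mathcal Tp)(\omega)=\GN\mathcal T\phi_p(\omega)+o_p(1)e^{\lambda'\omega}=O_p(1)e^{\lambda'\omega},
\end{equation}
and the $L^2$ norm of $\mathcal T\phi_p(\omega)$ is at most $Ce^{\lambda'\omega}$.

For $s=1/2+i\omega$, let
\[
(v_1,v_2,v_3,v_4)=e^{\lambda\omega}\big(A_1(s),A_1(s+b),A_2(s),B(s)\big),\qquad v_5=(\mathcal Tp)(\omega)+2\lambda_V\omega,\qquad v_6=A(1).
\]
By \eqref{fA} and \eqref{fT},
\[
g(\omega)=e^{-2\lambda_Y\omega}\,|v_1+v_2v_3/v_4|^2\,e^{-v_5}/v_6 .
\]
We have $M_1(s)=c_1M_2(s)+M_2(s-b)$. Condition C4 therefore shows that $|v_1|,\ldots,|v_4|$, $1/|v_4|$ and $e^{-v_5}$ are all $O(e^{\delta\omega})$. So the factor multiplying $e^{-2\lambda_Y\omega}$ has first and second derivatives in $v$ of order $e^{\delta\omega}$, on a ball of radius $ce^{-\delta\omega}$ about $v$.

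By \eqref{Z}, $\sup_{0\le\omega\le\Omega_N}Z_N(\omega)=O_p(\Omega_N^{1/2})$. Together with \eqref{Gam}, this gives, uniformly on $[0,\Omega_N]$,
\[
|\hat v-v|=O_p(N^{-1/2}\Omega_N^{1/2})\,e^{(\lambda+\delta)\omega}.
\]
Because $k\lambda<1/2$, the vector $\hat v$ lies in the above ball for all such $\omega$, with probability tending to one. The linear expansions of $N^{1/2}(\hat v_j-v_j)$, $j\le4$, have remainders $O_p(N^{-1/2})Z_N(\omega)e^{\lambda\omega}$. Taylor's formula now gives, uniformly on $[0,\Omega_N]$,
\[
N^{1/2}(\hat g-g)(\omega)=\GN\phi_g(\omega)+o_p(1)e^{-(\lambda_Y-\lambda_V-\delta)\omega}+O_p(N^{-1/2}\Omega_N)\,e^{(2\lambda_V+\delta)\omega},
\]
where $\phi_g(\omega)$ has $L^2$ norm at most $Ce^{-(\lambda_Y-\lambda_V-\delta)\omega}$. The same bounds give $\sup_{[0,\Omega_N]}|\hat g-g|=o_p(1)$, so the truncation at $1$ is inactive with probability tending to one.

Both remainders integrate to $o_p(1)$, since $\lambda_Y>\lambda_V$ and $2\lambda_Vk<1/2$. Finally,
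\[
\int_{\Omega_N}^\infty g(\omega)\,d\omega\le CN^{-(2\lambda_Y-\delta)k}=o(N^{-1/2}).
\]
The theorem follows with $\phi_G=-\pi^{-1}\int_0^\infty\phi_g(\omega)(1/4+\omega^2)^{-1}d\omega$. \qed

\subsection{Proof of Theorem~\ref{T4}}

Let $\Omega=(\log N)/(2\lambda)$, so that $e^{-\lambda\Omega}=N^{-1/2}$ and $e^{-2\pi\Omega/b}=\varepsilon_N$.

(a) On $\mathcal P(\lambda,C_0)$, the moment bound and the lower bounds on the probabilities keep $A_j$ bounded away from zero on $[0,1+b_1]$. The transform $B$ is bounded away from zero on $[0,1]$ by definition of the class. Hence \eqref{Z}, the root-$N$ bounds of Step 2, \eqref{U} and the first part of Lemma~\ref{L3} hold uniformly. So does \eqref{logint}, since $\Delta\ge e^{-\lambda|\omega|}/C_0$. The first and third terms of \eqref{dec} are therefore uniformly $O_p(N^{-1/2})$, and the second is uniformly $O_p(r_N)$. Substituting $y=|\omega|-\Omega$ gives
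\[
r_N\le C\varepsilon_N\int_{-\infty}^\infty e^{-2\pi y/b}\log(1+C_0e^{\lambda y})\,dy .
\]
The integral is finite because $\lambda>2\pi/b$.

(b) We construct two models with $a_1=\cdots=a_m=1$. They are specified through $(W,K)$ as in the proof of Proposition~\ref{P1}. With $P_m=\Pr(D=m)$,
\begin{equation}\label{bin}
M_j(s)=P_m\sum_{k=0}^{m-j}\binom{m-j}kW(s-kb),\qquad M(s)=P_m\sum_{k=0}^m\binom mkW(s+b-kb).
\end{equation}

\emph{The first model.} Let $n$ be a large fixed integer and $\ell=(n+1)\pi/(2\lambda)$. The density $w_0(t)=(\ell/\pi)\sech(\ell t)$ has moment generating function $W_0(s)=1/\cos\{\pi s/(2\ell)\}$. Take $W=W_0$ and $K=K_0=W_0^n$, so that the density $k_0$ of $\log V$ is the $n$-fold convolution of $w_0$.

We have $|W_0(x+i\omega)|\asymp e^{-\pi|\omega|/(2\ell)}$ for $|x|\le3\ell/4$, and $|W_0'/W_0|\le\pi/(2\ell)$ for $|x|\le\ell/2$. Choose $n$ so large that $\ell>4(2+2b_1+2\epsilon+mb)$ and
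\[
|W_0(s-kb)/W_0(s)-1|\le1/4\qquad\text{for }0\le k\le m,\quad -b/2\le\re s\le1 .
\]
By \eqref{bin} and \eqref{diff}, $|A_2(s)|$ and $|B(s)|$ are then at least $ce^{-\lambda|\im s|}$ on this strip. Conditions C2 and C3 hold. Condition C1 follows from Lemma~\ref{L1}, since $Y$ has an infinite negative moment.

\emph{The second model.} For a phase $\vartheta$ and a small constant $\eta>0$, define the entire functions
\[
\tau(s)=\cos(2\pi s/b+\vartheta)-\cos\vartheta,\qquad
\chi(s)=\frac1{\sqrt{2\pi}}\int_{-\Omega}^\Omega e^{(s-iy)^2/2}dy,\qquad \psi=\eta\,\varepsilon_N\,\tau\chi .
\]
They are real on the real axis. The function $\tau$ has period $b$ and vanishes on $b\mathbb Z$. Set $\tilde W=W_0e^{-\psi}$ and $\tilde K=K_0e^{\psi}$.

Let $s=x+i\omega$ with $|x|\le2\ell$, and let $y=|\omega|-\Omega$. The integral defining $\chi$ equals one when extended to the whole line. Gaussian tail bounds thus give $|\chi(s)|\le Ce^{-y^2/2}$ for $y\ge0$, and $|1-\chi(s)|\le Ce^{-y^2/2}$ for $y\le0$. Also $\varepsilon_N|\tau(s)|\le Ce^{2\pi y/b}$. Consequently
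\begin{equation}\label{psi}
|\psi(s)|\le C\eta\,e^{-2\pi|y|/b},
\end{equation}
and, by the periodicity of $\tau$, for $|x|\le\ell/2$ and $0\le k\le m$,
\begin{equation}\label{psi2}
|\psi(s)-\psi(s-kb)|\le C\eta\,e^{2\pi y/b-y^2/2}.
\end{equation}

By \eqref{psi}, Fourier inversion and a shift of contour to $x=\pm2\ell$, the functions $e^{\pm\psi}-1$ are Laplace transforms of real functions $\nu_\pm$ with $|\nu_\pm(t)|\le C\eta e^{-2\ell|t|}$. Both $w_0$ and $k_0$ satisfy $f(t-t')\le e^{\ell|t'|}f(t)$. Hence $|w_0*\nu_-|\le C\eta w_0$ and $|k_0*\nu_+|\le C\eta k_0$. For small $\eta$, the functions $w_0+w_0*\nu_-$ and $k_0+k_0*\nu_+$ are therefore positive. They integrate to one because $\psi(0)=0$, and their transforms are $\tilde W$ and $\tilde K$. So $(\tilde W,\tilde K)$ defines a model. It has the same call probabilities as the first, because $\psi=0$ on $b\mathbb Z$.

This model satisfies C2 and C3. By \eqref{psi}, it satisfies $|\tilde W(s-kb)/W_0(s)-1|\le1/2$ on $-b/2\le\re s\le1$ when $\eta$ is small. The lower bounds on $|A_2|$ and $|B|$ thus persist. Since $\psi\to0$ locally uniformly, $\partial_t\tilde\Psi\to\partial_t\Psi$ uniformly on $[0,1]\times\mathcal B$. Both $\tilde\Psi$ and $\Psi$ vanish at $t=b$, so C1 persists with $c_0$ halved. Hence both models belong to $\mathcal P(\lambda,C_0)$ for a fixed $C_0$ and all large $N$.

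\emph{The data cannot distinguish the models.} Let $f_j$ and $\tilde f_j$ be the subdensities of $\log X$ on $\{D=j\}$. By \eqref{bin}, $f_j(t)\ge P_m(w_0*k_0)(t)\ge ce^{-\ell|t|}$, and
\[
\tilde A_j(s)-A_j(s)=P_m\sum_k\binom{m-j}kW_0(s-kb)K_0(s)\{e^{\psi(s)-\psi(s-kb)}-1\}.
\]
On the lines $x=\pm\ell/2$, \eqref{psi2} bounds this difference by $C\eta N^{-1/2}e^{(2\pi/b-\lambda)y-y^2/2}$. By Plancherel's theorem, the chi-squared divergence between the laws of one observation is
\[
\sum_{j=1}^m\int\frac{(\tilde f_j-f_j)^2}{f_j}\,dt\le C\sum_{j=1}^m\int(\tilde f_j-f_j)^2(e^{\ell t}+e^{-\ell t})\,dt\le\frac{C\eta^2}N .
\]
The divergence for the whole sample is at most $e^{C\eta^2}-1$. For small $\eta$, the total variation distance is therefore at most $1/2$.

\emph{The indices differ.} On compact subsets of the plane $\chi\to1$ uniformly, so $\psi=\eta\varepsilon_N\tau+o(\varepsilon_N)$, and likewise for the derivatives. By \eqref{bin} and periodicity, $\log\tilde M=\log M-\eta\varepsilon_N\tau+o(\varepsilon_N)$ in $C^1[0,1]$. Hence
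\[
\theta_\mu(\tilde F)-\theta_\mu(F)=\frac{2\pi\eta\,\varepsilon_N}b\,\im\left\{e^{i\vartheta}\int_0^1e^{2\pi ix/b}\mu(dx)\right\}+o(\varepsilon_N).
\]
Choose $\vartheta$ so that the imaginary part is nonzero. The two values then differ by at least $2c\,\varepsilon_N$ for some $c>0$. By Le Cam's two-point bound \citep[Theorem 2.2]{Tsybakov2009}, every estimator errs by at least $c\,\varepsilon_N$ with probability at least $1/4$ under one of the two models. \qed

\end{document}
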